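# Generalisation in Feedforward Networks below the VC-dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the bound of Kowalczyk and Ferra on consistent learning in two ways. Under a weaker form of their uniformity postulate we lower the sample complexity from 6.9 to 2 times the VC-dimension, which is optimal. For threshold networks we remove the postulate. We bound the average number of dichotomies, and the probability of poor generalisation, for every distribution, every target and arbitrary real output weights. For several standard architectures with $W$ weights and $K$ hidden units, $O(W)$ examples then give any fixed accuracy, although the VC-dimension is at least of order $W\ln K$. For the tree committee machine with Gaussian inputs we show that the sample complexity has the exact order $(W+\ln(1/\delta))/\epsilon$, uniformly in $K$.

## 1 Introduction

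The classical estimates of sample complexity are proportional to the VC-dimension $d_H$ [4]. For a threshold network with $W$ weights and $K$ hidden units, $d_H$ can be of order $W\ln K$ [2, 8]. Kowalczyk and Ferra [11] worked instead with the average number of dichotomies of a sample. Under a uniformity postulate they bounded the sample complexity by about $6.9\,d_H$, and they suggested that for multilayer perceptrons it might fall below $d_H$. They left open $(i)$ the best constant, $(ii)$ when the postulate holds, and $(iii)$ how to estimate the average number of dichotomies of an actual multilayer network.

Questions $(i)$ and $(ii)$ have short answers. The constant is 2, and the postulate fails for every target that other hypotheses can approximate. Our main result, Theorem 2, therefore dispenses with it and addresses $(iii)$. It shows that the factor $\ln K$ can appear only if a weighted vote of many hidden units can be nearly tied on a substantial part of the input space.

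## 2 Two Models of Consistent Learning

Let $(X,\mu)$ be a probability space, $H$ a set of functions $X\to\{0,1\}$, and $t\in H$ the target. For $\vec x\in X^m$, let $\pi_{\vec x}(H)$ be the set of vectors $(h(x_1),\dots,h(x_m))$, $h\in H$. Let $\pi_{t,\vec x}(H)$ be the corresponding set for the functions $|t-h|$. For $\vec x\sim\mu^m$ put
$$\bar N_H(m)=\mathbf E|\pi_{\vec x}(H)|,\qquad \overline{\Pr}(m)=2^{-m}\bar N_H(m).$$
Let $Q^\epsilon(m)$ be the set of $m$-samples on which $t$ agrees with some $h\in H$ of error $\mu(h\ne t)\ge\epsilon$. The *sample complexity* $m_L(\delta,\epsilon)$ is the least $m$ with $\mu^m(Q^\epsilon(m))\le\delta$. Sauer's lemma gives $|\pi_{\vec x}(H)|\le\Phi(d_H,m)$, where $\Phi(d,m)=\sum_{i\le d}\binom mi$.

Throughout, $0<\epsilon,\delta<1$, $\theta(u)=1[u\ge0]$, and the usual measurability assumptions are in force. The letter $c$ denotes a sufficiently large absolute constant, which may change between occurrences. The sign $\asymp$ denotes equality up to such constants.

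The postulate of $(\mu^n,C)$-uniformity in [11] is that
$$\mathbf E|\pi_{t,\vec x}(H)\cap S|\le C\,|S|\,\overline{\Pr}(n)\tag1$$
for all $S\subset\{0,1\}^n$. The main theorem there takes $n=2m$ and $\epsilon>8/m$, and concludes that
$$\mu^m(Q^\epsilon(m))\le C\,\overline{\Pr}(2m)\,(9/4)^m.\tag2$$
Since $t\in H$, the choice $S=\{0\}$ forces $C\,\overline{\Pr}(n)\ge1$, which makes (2) trivial. The proof in [11] does not use this set. We call $H$ *weakly $(\mu^n,C)$-uniform* if (1) holds whenever $0\notin S$.

**Theorem 1** *If $H$ is weakly $(\mu^{m+k},C)$-uniform for some $k\ge1$, then*
$$\mu^m(Q^\epsilon(m))\le C\,\overline{\Pr}(m+k)\,\frac{2^k-1}{1-(1-\epsilon)^k}.\tag3$$
*If it is weakly $(\mu^n,C)$-uniform for all $n$, with $C,d_H\ge1$, then*
$$m_L(\delta,\epsilon)\le2d_H+2\sqrt{d_H\lambda}+2\lambda,\qquad\lambda=\ln\frac C{\epsilon\delta}.\quad\Box\tag4$$

**Proof.** Let $S$ consist of the $2^k-1$ nonzero patterns that start with $m$ zeros. If $\vec x\in Q^\epsilon(m)$, then with probability at least $1-(1-\epsilon)^k$ adding $k$ independent points produces an error pattern in $S$. So (1) gives (3). For (4), take $k=1$ and $m+1=\lceil 2d_H+2\sqrt{d_H\lambda}+2\lambda\rceil$. Then use Hoeffding's bound $2^{-n}\Phi(d,n)\le e^{-(n-2d)^2/(2n)}$, valid for $n\ge2d$. Q.E.D.

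With $k=m$, (3) replaces $(9/4)^m$ in (2) by $1.001\cdot2^m$. Estimate (4) replaces the bound $\max\{8/\epsilon,\ 6.9\,d_H+2.4\log_2(C/\delta)\}$ of [11].

The coefficient 2 is optimal. Let $H$ consist of the functions $\theta(w\cdot x)$ on $\mathbf R^d$, let $\mu$ be standard Gaussian, and let $t$ correspond to $w=0$. By sign symmetry and Cover's count [7], each pattern of length $n$ is realised by some $w\ne0$ with the same probability $2^{1-n}\Phi(d-1,n-1)$. So weak uniformity holds with $C=1$. This probability is at least $1/2$ for $n\le2d$, whence $m_L>2d_H$ for $\epsilon,\delta<1/2$.

Even weak uniformity is very restrictive. Suppose it holds for all $n$ and $d_H<\infty$. For a hypothesis of error $p$, both $p(1-p)^{n-1}$ and $p^n$ are then at most $C2^{-n}\Phi(d_H,n)$. Letting $n\to\infty$ shows that *every hypothesis has error $0$ or $1/2$*.

We therefore turn to a second model. Put $\psi_D(m)=D\ln(e+em/D)$, which increases in both arguments. A class $G$ has *average dimension at most $D$*, where $D\ge1$, if $\ln\bar N_G(m)\le\psi_D(m)$ for all $m$. Since $\ln\Phi(d,m)\le\psi_D(m)$ for $d\le D$, the value $D=\max(1,d_G)$ always qualifies.

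Let $G_1,\dots,G_K$ be classes of binary functions on $X$, of average dimensions at most $D_1,\dots,D_K$, and put $W=\sum_jD_j$. For linear threshold units, $W$ can be taken to be the number of first-layer weights. Fix any set $\mathcal G\subset G_1\times\dots\times G_K$ of admissible hidden layers. A *network* is a set $H$ of functions $\theta(f)$ with *potentials*
$$f=v_0+\sum_{j=1}^Kv_jg_j,\qquad(g_1,\dots,g_K)\in\mathcal G,\quad v\in\mathbf R^{K+1}.$$
We regard $\nu(f)=\sum_{j\ge1}\min(1,v_j^2)$ as the effective number of voters. The *tie probability* is
$$\omega(r)=\sup\{\mu(|f|\le1)\ ;\ \nu(f)\ge r\},$$
where $f$ ranges over all potentials. For $r>K$ the set is empty and $\omega(r)=0$.

**Theorem 2** *For every network $H$, every $\mu$, every $t\in H$, and all $r\ge1$ and $m\ge W$,*
$$\bar N_H(m)\le\Big(\frac{2rm}W\Big)^{cW}e^{cm\,\omega(r)},\tag5$$
$$\mu^m(Q^\epsilon(m))\le\Big(\frac{2rm}W\Big)^{cW}e^{-m(\epsilon/3-c\,\omega(r))}.\quad\Box\tag6$$

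The proof is in Section 6.1. No margin is required on the training sample, and the output weights are unbounded.

**Corollary 3** *If $\omega(r)\le\epsilon/c$, then*
$$m_L(\delta,\epsilon)\le\frac c\epsilon\Big(W\ln\frac{2r}\epsilon+\ln\frac1\delta\Big).\tag7$$
*Suppose $\omega(r)\le Cr^{-a}$ for all $r\ge1$, where $C\ge1$ and $0<a\le1$. Then $H$ has average dimension at most $(cW/a)\ln(2C/a)$, and*
$$m_L(\delta,\epsilon)\le\frac c\epsilon\Big(\frac Wa\ln\frac{2C}\epsilon+\ln\frac1\delta\Big).\quad\Box\tag8$$

**Proof.** Let $c_0$ be the constant in (6), and suppose $c_0\omega(r)\le\epsilon/12$. Apply $\ln y\le\ln z+y/z$ with $y=2rm/W$ and $z=24c_0r/\epsilon$. The logarithm of the bound (6) is then at most $c_0W\ln z-\epsilon m/6$. This gives (7), and $r=(cC/\epsilon)^{1/a}$ gives (8).

Taking $r=(Cm/W)^{1/a}$ in (5) yields $\ln\bar N_H(m)\le AW\ln(2Cm/W)$, where $A=c/a$. The number $b=2A\ln(4AC)$ satisfies $b\ge A$ and $b\ge A\ln(2Cb)$. So this bound is at most $\psi_{bW}(m)$. For $m<W$ use $\bar N_H(m)\le2^m$. Q.E.D.

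## 3 Applications to feedforward networks

To estimate $\omega$ we use the following case of the Kolmogorov–Rogozin inequality [18]. If the bits $g_j$ are independent and $g_j$ takes each value with probability at least $q_j$, then
$$\mathbf P(|f|\le1)\le c\Big(\sum_jq_j\min(1,v_j^2)\Big)^{-1/2}.\tag9$$

**Uniform hidden layers.** Suppose that $\mu(g\in S)\le C|S|2^{-K}$ for all $g\in\mathcal G$ and $S\subset\{0,1\}^K$. This is the analogue of (1) for the states of the hidden layer. By (9), $\omega(r)\le cC/\sqrt r$, so (8) applies with $a=1/2$. The condition holds with $C=1$ for arbitrary balanced units acting on independent inputs.

**Tree networks of any depth.** Consider a tree of depth $L$ made of neurons with outputs $\pm1$ and no biases. The first-layer neurons read disjoint, independent blocks of inputs with centrally symmetric densities, $W$ inputs in all. All weights are free, except that no potential may vanish with positive probability.

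Each neuron computes an odd function, so the inputs of any later neuron are independent fair bits. By induction, Corollary 3 bounds the average dimension of the network by $c^{L-1}W$ and gives
$$m_L(\delta,\epsilon)\le\frac c\epsilon\Big(c^LW\ln\frac2\epsilon+\ln\frac1\delta\Big).$$

**Fully connected perceptrons.** Let $\mu$ be standard Gaussian on $\mathbf R^n$, and let $g_j=\theta(w_j\cdot x+b_j)$ with $|w_j|=1$ and $|b_j|\le1$. Admit all hidden layers whose Gram matrix $(w_i\cdot w_j)$ has least eigenvalue at least $\kappa>0$. Then, for every target,
$$m_L(\delta,\epsilon)\le\frac c\epsilon\Big(\frac{nK}\kappa\ln\frac2\epsilon+\ln\frac1\delta\Big).\tag{10}$$

To see this, note that $(w_j\cdot x)_j$ has the law of $\sqrt\kappa Z+Y$. Here $Z$ is standard Gaussian, and $Y$ is an independent centred Gaussian vector with variances at most 1. Given $Y$, the bits are independent, and we may take $q_j=c^{-1}e^{-(2Y_j^2+2)/\kappa}$. For $a=\kappa/8$ we have $\mathbf Eq_j^{-a}\le c\,\mathbf Ee^{Y_j^2/4}\le c$. Now use (9), the inequality $\min(1,y^{-1/2})\le y^{-a}$, and convexity of $y^{-a}$:
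$$\mu(|f|\le1)\le c\,\nu(f)^{-a}\sum_j\frac{\min(1,v_j^2)}{\nu(f)}\,\mathbf Eq_j^{-a}\le c\,\nu(f)^{-a}.$$
So (8) gives (10).

For comparison, unions of $K$ half-spaces in $\mathbf R^d$, $d\ge4$, have VC-dimension at least $dK\ln K/c$ [8]. Let $\kappa=1/2$ and $n\ge2K\ge8$. Given half-spaces $\theta(u_j\cdot y+b_j)$ in $\mathbf R^{n-K}$, scale them so that $|u_j|^2\le1/2$ and $|b_j|\le1$. Complete the $u_j$ to unit vectors along $K$ new orthogonal axes. The resulting layer is admissible, so $d_H\ge nK\ln K/c$. Thus, for fixed $\epsilon$ and $\delta$,
$$m_L(\delta,\epsilon)=O(d_H/\ln K).$$

**The tree committee machine.** Here we can find the whole learning curve up to constants. Let $K$ be odd, $n\ge2$ and $W=nK$. The input consists of independent standard Gaussian blocks $x^1,\dots,x^K\in\mathbf R^n$. The hypotheses are $\theta\big(\sum_j\operatorname{sign}(w_j\cdot x^j)\big)$, with all $w_j\ne0$ and $\operatorname{sign}0=1$.

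**Theorem 4** *For every target of the tree committee machine and every $m$,*
$$\mu^m(Q^\epsilon(m))\le e^{cW-\epsilon m/c}.\tag{11}$$
*For $\epsilon\le1/c$ and $\delta\le1/2$,*
$$m_L(\delta,\epsilon)\asymp\frac{W+\ln(1/\delta)}\epsilon.\quad\Box\tag{12}$$

The proof is in Section 6.2. Again $d_H\ge W\ln K/c$ for $n\ge5$. Indeed, restrict to $x^1=\dots=x^K=(y,1)$ and make $(K-1)/2$ units constantly positive. This yields all unions of $(K+1)/2$ half-spaces in $\mathbf R^{n-1}$.

## 4 Discussion

The constant in Theorem 2 is not optimised, so its gain is one of order, for wide networks. The order in (7) cannot be lowered in general. Let $\epsilon\le1/32$ and $q=\lfloor K/(2\epsilon)\rfloor$, and let $\mu$ be uniform on $\{1,\dots,q\}^K$. Let $G_j$ consist of the indicators of single values of coordinate $j$. Take $t=0$, $W=K$ and $r=K+1$.

If $m\le\frac14q\ln q$, then by negative association of occupancy numbers every coordinate misses some value with probability at least $1-Ke^{-\sqrt q}>1/2$. The disjunction of the corresponding units is consistent and has error $1-(1-1/q)^K\ge\epsilon$. Hence $m_L(1/2,\epsilon)\ge W\ln(2r/\epsilon)/(c\epsilon)$. In particular, independence of the hidden units alone does not remove the factor $\ln K$.

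We now compare with earlier work. The distribution-free bound $O((W/\epsilon)\ln(K/\epsilon))$ of Baum and Haussler [2] is, for one hidden layer, the case $r=K+1$ of (7). The formalism of [11] was developed further in [13] for two single-neuron models, and in [12] for multilayer perceptrons under a particular class of input distributions. The latter is the closest work we know on perceptrons that beat their VC bounds. Margin bounds [1] apply only to hypotheses that separate the sample with a margin. Covering arguments [3] provide one good learner for a fixed distribution, whereas our results concern every consistent learner.

For $K=1$, (12) is due to Long [15, 16]. For large $K$, non-rigorous replica calculations predict an error of order $W/m$ for a typical consistent committee [17, 19]. Theorem 4 proves this order for the worst one. We know of no earlier proof that is uniform in $K$.

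Several ingredients are borrowed. Stage 1 of Section 6.1 adapts Dudley's extraction argument [9]. Separating large from small weights and applying anti-concentration is familiar from the theory of threshold functions [20]. Stage 4 uses offset symmetrisation [14]. The lower bound in (12) is an information argument in the spirit of [10].

## 5 Conclusions

Under the weakened postulate of [11], twice the VC-dimension suffices to leading order, and no smaller multiple does. For feedforward networks the postulate can be replaced by an estimate of the tie probability, which can be read off from the architecture. This gives sample complexity of smaller order than the VC-dimension for tree networks and for well-conditioned fully connected perceptrons. For the tree committee machine we have also obtained the scaling law of the learning curve. Its exact constant remains open.

## 6 Appendix: Proofs of Theorems 2 and 4

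Below, $\sigma_i$ are independent random signs. We use the following published facts. The first is from [5], and the others are in [6].

- **(F1)** For every class $H$, $\ln\bar N_H(m)\le\mathbf E\log_2|\pi_{\vec x}(H)|$.
- **(F2)** For $N$ centred Gaussian variables $\xi_l$ of variance at most $v$, $\mathbf E\max_l\xi_l^2\le cv\ln(2N)$. For $N$ sums of independent centred terms bounded by 1, each sum of variance at most $v$, the expected maximal modulus is at most $c(\sqrt{v\ln(2N)}+\ln(2N))$.
- **(F3)** (Sudakov.) If $\xi$ is the canonical Gaussian process on a Euclidean space, the covering number of a bounded set $R$ at radius $\gamma$ satisfies $\ln\mathcal N(R,\gamma)\le c\gamma^{-2}(\mathbf E\sup_R\xi)^2$.
- **(F4)** (Contraction.) For $b$-Lipschitz maps $\chi_i$ vanishing at 0, $\mathbf E\sup_u\sum_i\sigma_i\chi_i(u_i)\le b\,\mathbf E\sup_u\sum_i\sigma_iu_i$.
- **(F5)** (Talagrand–Bousquet.) Let $Z=\sup_\ell\sum_{i\le m}(\mathbf E\ell-\ell(x_i))$, over countably many $[0,1]$-valued functions of variance at most $v$. Then $\mathbf P(Z\ge2\mathbf EZ+\sqrt{2mvu}+2u)\le e^{-u}$ for $u>0$.

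### 6.1 Proof of Theorem 2

Let $\vec x\sim\mu^m$, $A_j=\pi_{\vec x}(G_j)$ and $\mathcal L=W\ln(2rm/W)$. Note that $K\le W$. On $\mathbf R^m$ we use the norm given by $\|u\|^2=m^{-1}\sum_iu_i^2$.

**Stage 1: one unit.** For $0<s\le1$, let $M_j(s)$ be the largest size of an $s$-separated subset of $A_j$. We claim that
$$\mathbf E\ln M_j(s)\le cD_j\ln(2/s).\tag{13}$$
Write $D=D_j$. For $u\ge1$ put $L=\lceil e^{Du}\rceil$ and $k=\lceil2s^{-2}\ln L\rceil\le5Du/s^2$.

Two $s$-separated binary vectors agree on a random set of $\min(k,m)$ coordinates with probability at most $(1-s^2)^k\le L^{-2}$. So if $M_j(s)\ge L$, this subsample carries at least $L$ dichotomies with probability at least $1/2$. The subsample is itself an i.i.d. sample from $\mu$. Therefore
$$\mathbf P(\ln M_j(s)\ge Du)\le\frac2Le^{\psi_D(k)}\le2e^{-Du}(6eu/s^2)^D\le(24s^{-2}e^{-u/2})^D.$$
As $D\ge1$, this probability is at most $\min(1,24s^{-2}e^{-u/2})$. Integration over $u$ proves (13).

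**Stage 2: sums with small weights.** Let $\mathcal T=\{\sum_jv_ja_j\ ;\ \sum_jv_j^2\le1,\ a_j\in A_j\}$. Its elements can have norm $\sqrt K$. Nevertheless we claim that
$$\mathbf E\ln\mathcal N(\mathcal T,\gamma)\le cW\ln(2/\gamma)\qquad(0<\gamma\le1).\tag{14}$$

Put $s=\gamma^2$. For each $l\ge0$ fix a maximal $2^{-l}s$-separated subset of $A_j$, and let $a^l$ be its point nearest to $a\in A_j$. Then $a^l=a$ for large $l$. Let $\tilde v$ be the point nearest to $v$ in an $s$-net of the unit ball of $\mathbf R^K$, of size at most $(3/s)^K$. Write
$$\sum_jv_ja_j=\sum_j\tilde v_ja_j^0+\Big[\sum_jv_j(a_j-a_j^0)+\sum_j(v_j-\tilde v_j)a_j^0\Big].$$
The first sum takes at most $(3/s)^K\prod_jM_j(s)$ values. By (13), it suffices to show that $\mathbf E\ln\mathcal N(R,\gamma)\le cW$, where $R$ is the set of all values of the bracket.

Let $\xi(u)=m^{-1/2}\sum_i\xi_iu_i$, with independent standard Gaussian $\xi_i$, and put
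$$Z_j=\max_{a\in A_j}|\xi(a-a^0)|+s\max_{a\in A_j}|\xi(a^0)|.$$
By Cauchy–Schwarz, $\sup_R\xi\le2(\sum_jZ_j^2)^{1/2}$. There are at most $M_j(2^{-l}s)^2$ differences $a^l-a^{l-1}$, each of norm at most $3\cdot2^{-l}s$. Also $\|a^0\|\le1$. Minkowski's inequality over $(\vec x,\xi)$, (F2) and (13) give
$$(\mathbf EZ_j^2)^{1/2}\le c\sum_{l\ge0}2^{-l}s\sqrt{D_j\ln(2^{l+1}/s)}\le c\sqrt{sD_j}.$$
By (F3), $\mathbf E\ln\mathcal N(R,\gamma)\le c\gamma^{-2}\sum_j\mathbf EZ_j^2\le cW$. This proves (14).

**Stage 3: classifying the potentials.** Let $\Gamma=\sum_{|J|\le r}\prod_{j\in J}|A_j|$. It counts the ways to choose at most $r$ units together with their values on the sample. By concavity of the logarithm, $\sum_{j\in J}\psi_{D_j}(m)\le\psi_W(rm)$ whenever $|J|\le r$. Moreover,
$$\mathbf E\big(\ln|A_j|-\psi_{D_j}(m)\big)_+\le e^{-\psi_{D_j}(m)}\,\mathbf E|A_j|\le1.$$
Hence $\mathbf E\ln\Gamma\le K\ln2+K+\psi_W(rm)\le c\mathcal L$.

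Potentials with fewer than $r$ nonzero weights among $v_1,\dots,v_K$ produce at most $\Gamma\,\Phi(K+1,m)$ dichotomies. Any other potential can be multiplied by a positive number so that $\nu(f)=r$. Let $\mathcal F$ be the set of all potentials with $\nu(f)=r$. If it is empty, the terms involving it below are simply absent.

For $f\in\mathcal F$ put $J=\{j\ge1\ ;\ |v_j|>1\}$. Then $|J|\le r$, and $\sum_{j\notin J}v_jg_j(\vec x)$ lies in $\sqrt r\,\mathcal T$. Fix a minimal cover of $\mathcal T$ at radius $\gamma=W/(m\sqrt r)$ and scale it by $\sqrt r$. Replace the last sum by the nearest centre $y$. The resulting vector
$$\tilde f=y+v_0+\sum_{j\in J}v_jg_j(\vec x)$$
satisfies $\sum_i|f(x_i)-\tilde f_i|\le m\sqrt r\,\gamma=W$.

Let $q=\lceil m/W\rceil$. The *type* of $f$ consists of $J$, the vectors $g_j(\vec x)$ for $j\in J$, the centre $y$, and the truth values of
$$\tilde f_i\ge l/q\qquad(1\le i\le m,\ \ l=-q,\dots,q).$$
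Given the first three items, these are $m(2q+1)$ affine inequalities in at most $K+1$ unknowns. They have at most $\Phi(K+1,m(2q+1))\le e^{c\mathcal L}$ patterns of truth values. By (14), the number $M$ of types therefore satisfies $\mathbf E\ln M\le c\mathcal L$.

Write $[u]$ for $u$ clipped to $[-1,1]$. If $f$ and $f'$ have the same type, then $|[\tilde f_i]-[\tilde f'_i]|\le1/q$ for all $i$. Hence
$$\sum_i\big|[f(x_i)]-[f'(x_i)]\big|\le3W.\tag{15}$$

**Stage 4: near ties.** Put $\phi_f=1-|[f]|$ and $B=\sup_{f\in\mathcal F}\sum_i\phi_f(x_i)$. Each $\phi_f$ has mean at most $\omega(r)$. Take an independent sample $\vec x'$, use the identity $a-3a'=2(a-a')-(a+a')$, and swap $x_i$ with $x_i'$ at random. This gives
$$\mathbf EB-3m\omega(r)\le\mathbf E\sup_f\sum_i\big(\phi_f(x_i)-3\phi_f(x_i')\big)\le2\,\mathbf E\sup_f\sum_i(2\sigma_i-1)\phi_f(x_i).$$
By (15), keeping one representative of each type changes the last supremum by at most $9W$. For $0\le a\le1$ we have $\mathbf Ee^{(2\sigma_i-1)a/2}=e^{-a/2}\cosh a\le1$. So, given $\vec x$, the expected maximum over the representatives is at most $2\ln M$. Thus
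$$\mathbf EB\le3m\omega(r)+c\mathcal L.$$

**Stage 5: counting.** Let $f'$ represent the type of $f$. At most $2B$ sample points have $|f'|\le1/2$. By (15), $\theta(f)$ and $\theta(f')$ differ at no more than $6W$ of the other points. Hence
$$|\pi_{\vec x}(H)|\le\Gamma\,\Phi(K+1,m)+M\,2^{2B}\,\Phi(\lfloor6W\rfloor,m).$$
It follows that $\mathbf E\ln|\pi_{\vec x}(H)|\le c\mathcal L+cm\omega(r)$, and (F1) gives (5).

For $m\ge8/\epsilon$, the classical double-sample bound states that
$$\mu^m(Q^\epsilon(m))\le2\bar N_H(2m)\,2^{-\epsilon m/2}.$$
(It is what the Appendix of [11] yields before uniformity is applied.) With (5) this gives (6). For $m<8/\epsilon$ the right side of (6) exceeds 1. Q.E.D.

### 6.2 Proof of Theorem 4

Almost surely the sample is in general position in each block. Every hypothesis then has arbitrarily close hypotheses with rational weights and the same values on the sample. The error is continuous in the weights. So, after halving $\epsilon$, it suffices to prove (11) for rational weights. For these, almost surely no $w_j\cdot x_i^j$ vanishes.

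**Stage 1: one neuron.** Let $x_1,\dots,x_N$ be standard Gaussian in $\mathbf R^n$, and fix $w^*\ne0$. Let $e_w(x)$ indicate that $w\cdot x$ and $w^*\cdot x$ have different signs. Its mean is $\angle(w,w^*)/\pi$. We claim that
$$\mathbf E\sup_{\mathbf Ee_w\le\rho}\Big|\sum_i\sigma_ie_w(x_i)\Big|\le c\big(\sqrt{nN\rho}+n\big).\tag{16}$$
This is trivial for $N\le n$. Otherwise we may assume that $n/N\le\rho\le1$. Put $L=\lceil\log_2(N\rho/n)\rceil$ and $\eta=2^{-L}\rho\le n/N$.

For a unit vector $w$, let $V_w$ be the largest number of sample signs changed by turning $w$ through an angle at most $\eta$. The new direction is that of $w+u$, with $u\perp w$ and $|u|\le2\eta$. A change at $x_i$ requires $|u\cdot x_i|\ge|w\cdot x_i|$. With $b_i=\min(1,\eta/|w\cdot x_i|)$, its indicator is at most $b_i^2(1+(u\cdot x_i)^2/\eta^2)$. Taking a $1/2$-net $U$ of the unit sphere of $w^\perp$, with $|U|\le5^n$, we get
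$$V_w\le\max_{u\in U}\sum_ib_i^2\big(1+16(u\cdot x_i)^2\big).$$
Here $b_i$ is independent of $u\cdot x_i$, and $\mathbf Eb_i^2\le c\eta$. Since $e^{b^2z}\le1+b^2e^z$ for $0\le b\le1$, it follows that
$$\mathbf Ee^{V_w/64}\le5^n(1+c\eta)^N\le e^{cn}.$$

Now chain from $w^*$ through nets of the cap $\{\mathbf Ee_w\le\rho\}$ of angular mesh $2^{-l}\rho$, for $l=0,\dots,L$. These can be chosen with at most $e^{cn(l+1)}$ points. By (F2), level $l$ contributes at most
$$c\Big(\sqrt{N2^{-l}\rho\,n(l+1)}+n(l+1)\Big).$$
The remainder is at most the maximum of $V_w$ over the last net, whose mean is at most $cn(L+1)$. Since $(L+1)^2\le c\sqrt{N\rho/n}$, summation gives (16).

**Stage 2: the error of a committee.** Let $w_j^*$ be the target's weights, normalised to length 1, and put $y_j=\operatorname{sign}(w_j^*\cdot x^j)$. For a hypothesis $w$, let $e_j$ indicate that its $j$th unit disagrees with $y_j$. The $e_j$ are even functions of $x^j$ and the $y_j$ are odd. So the signs $y_j$ are independent of the $e_j$, jointly for all rational $w$. Put
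$$k=\sum_je_j,\qquad p_j=\mathbf Ee_j,\qquad p=\sum_jp_j,\qquad\varphi(p)=\min(p,\sqrt p).$$

Condition on the $e_j$. Let $A$ and $B$ be the sums of the $y_j$ with $e_j=1$ and $e_j=0$, respectively. The target's potential is $A+B$ and that of the hypothesis is $B-A$. An error occurs exactly when $|B|<|A|$, and this has probability at most $c\sqrt{k/K}$. Indeed, the bound is trivial for $k>K/2$. Otherwise each value of $B$ has probability at most $c/\sqrt K$, and $\mathbf E|A|\le\sqrt k$.

Conversely, for each odd $s$ with $1\le s\le\sqrt k$,
$$\mathbf P(A+B=s,\ B\le0)\ge1/(c\sqrt K).\tag{17}$$
By Stirling's formula, a sum of $l\ge1$ random signs takes each value of the right parity and of modulus at most $\min(l,2\sqrt l)$ with probability at least $1/(c\sqrt l)$. If $k<K/2$, first require $\sqrt k\le A\le2\sqrt k$, and then $B=s-A$. If $k>K/2$, first require $-\sqrt{K-k}\le B\le0$, and then $A=s-B$. In both cases the first event has probability at least $1/c$, and the required value lies in the stated range. This proves (17). On its event $B-A\le-s$, so there is an error.

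Now remove the conditioning. We have $\mathbf E\sqrt k\le\varphi(p)$, and the Paley–Zygmund inequality gives $\mathbf P(k>p/2)\ge\min(1,p)/8$. Summing (17) over $s$ and combining the two bounds, we obtain
$$\text{error of }w\ \asymp\ \varphi(p)/\sqrt K.\tag{18}$$

**Stage 3: the upper bound.** Put
$$T=\Big|\sum_jy_j\Big|,\qquad z_j=y_j\operatorname{sign}\Big(\sum_ly_l\Big),\qquad\Delta_w=\sum_jz_je_j.$$
The hypothesis errs exactly when $2\Delta_w>T$.

Group the hypotheses by the number $\rho\in\{2^l\ ;\ l\in\mathbf Z\}$ with $\rho<p\le2\rho$, and by the integers $k_j=\lfloor Kp_j/\rho\rfloor+1$. Since $\sum_jk_j\le3K$, there are at most $8^K$ groups for each $\rho$. Fix one group, and put
$$\beta=\frac{\varphi(\rho)}{\sqrt K},\qquad\tau=\max\big(1,\lfloor\sqrt{\rho/2}\rfloor\big),\qquad\ell_w=1[T\le\tau]\,\min\Big(1,\frac2\tau(2\Delta_w-T)_+\Big).$$
The function $\ell_w$ vanishes wherever $w$ is correct, so $\mathbf E\ell_w^2\le c\beta$ by (18). If $k>p/2$, then $k\ge\tau^2$, and $\ell_w=1$ on the events in (17) with $\tau/2\le s\le\tau$. Hence
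$$\mathbf E\ell_w\ge\frac{\min(1,\rho)\,\tau}{c\sqrt K}\ge\frac\beta c.$$
So if the group contains a consistent hypothesis, then $Z=\sup_w\sum_i(\mathbf E\ell_w-\ell_w(x_i))$ is at least $m\beta/c$.

Let $I$ index the sample points with $T\le\tau$. Then $\mathbf E|I|\le cm\tau/\sqrt K$. Symmetrisation and (F4) give
$$\mathbf EZ\le\frac8\tau\sum_j\mathbf E\sup_{p_j\le k_j\rho/K}\ \sum_{i\in I}\sigma_iz_j(x_i)e_j(x_i).$$
Condition on all the $y_j(x_i)$. This fixes $I$ and the $z_j(x_i)$, and leaves the law of the $e_j(x_i)$ unchanged. So (16) applies to each term. By Cauchy–Schwarz and $\rho/\tau\le c\varphi(\rho)$,
$$\mathbf EZ\le\frac c\tau\Big(\sqrt{W\rho\,\mathbf E|I|}+W\Big)\le c\big(\sqrt{Wm\beta}+W\big).$$
Suppose $m\beta$ exceeds a sufficiently large multiple of $W$. Then (F5) shows that the group contains a consistent hypothesis with probability at most $e^{-m\beta/c}$.

By (18), only groups with $\beta\ge\epsilon/c$ matter. Doubling $\rho$ multiplies $\beta$ by at least $\sqrt2$. So for $m\epsilon\ge cW$ the sum over all groups is at most $c\,8^Ke^{-m\epsilon/c}$. For smaller $m$, (11) is trivial. This proves (11) and the upper bound in (12).

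**Stage 4: the lower bound.** By continuity, some hypothesis has error exactly $\epsilon$. It is consistent with probability $(1-\epsilon)^m$, so $m_L\ge\ln(1/\delta)/(c\epsilon)$. It remains to show that $\mu^m(Q^\epsilon(m))\le1/2$ implies $m\ge W/(c\epsilon)$. By rotation invariance, this probability is the same for all targets.

Let $0<\eta\le1$. In the ball of radius $\eta$ in $(w_j^*)^\perp$ choose $q=16^{n-1}$ points at mutual distances at least $\eta/16$, as a volume comparison permits. Consider the hypotheses with $w_j=w_j^*+u_j$, where each $u_j$ is one of these points. Greedy selection gives a family of
$$L\ge\frac{q^K}{2^Kq^{K/2}}\ge2^{W/2}$$
of them, any two differing in at least $K/2$ units. Differing units are at angle at least $\eta/c$. By (18), any two members disagree with probability at least $\varphi(K\eta)/(c_1\sqrt K)$, for an absolute constant $c_1$. For $\epsilon\le1/c_1$ choose $\eta$ so that this equals $\epsilon$.

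Label the sample by a uniformly random member of the family. With probability at least $1/2$, no other member gives the same labels. So the entropy of the labels, given the sample, is at least $\frac12\ln L\ge W/c$. It suffices to show that one label has conditional entropy at most $c\epsilon$.

Put $a_j=|w_j^*\cdot x^j|$ and $\Lambda=\sum_j\min(1,\eta^2/a_j^2)$. By Chebyshev's inequality, $\mathbf E(k\mid a)\le\Lambda$. The signs $y_j$ are independent of $a$ and of the $e_j$. Given $T$, $a$ and the $e_j$, the vector $z$ is uniform among the sign vectors with sum $T$. Thus $\Delta_w$ has mean $kT/K$ and variance at most $k$.

For $k\le K/4$, it follows that $2\Delta_w>T$ has probability at most $16k/T^2$. For larger $k$ we use the trivial bound $4k/K$. Therefore, given $(T,a)$, the label differs from that of $w^*$ with probability at most $16\Lambda/T^2+4\Lambda/K$.

A bit with probability $u$ has entropy at most $cu^{3/4}$. Each value of $T$ has probability at most $c/\sqrt K$, and $\Lambda\le K$. Conditioning on $x$ instead of $(T,a)$ only lowers the entropy. So the entropy of one label, given $x$, is at most
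$$c\,\mathbf E\Big[\frac1{\sqrt K}\sum_{s\ge1}\min\Big(1,\frac\Lambda{s^2}\Big)^{3/4}+\Big(\frac\Lambda K\Big)^{3/4}\Big]\le\frac c{\sqrt K}\,\mathbf E\min(\Lambda^{3/4},\Lambda^{1/2}).$$
Finally, $\mathbf E\Lambda^{1/2}\le c\sqrt{K\eta}$ and $\mathbf E\Lambda^{3/4}\le\sum_j\mathbf E\min(1,\eta/a_j)^{3/2}\le cK\eta$. The entropy is thus at most $c\,\varphi(K\eta)/\sqrt K\le c\epsilon$. Q.E.D.
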